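# A SHORT PROOF AND THE EXACT RANGE OF THE NECESSARY OPTIMALITY CONDITIONS IN TERMS OF VARIATIONAL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the necessary conditions of Khanh and Tuan for local weak efficiency in multivalued vector optimization, with closed convex ordering cones having nonempty interiors. One estimate in the cone order handles all orders and both types of variational sets, for directions lying in the relevant radial cones. No tangent cone or outside result is used. The original statements also admit boundary directions outside these cones, and we show by polynomial examples that they can then be false. A variant of the estimate proves the conditions for exactly those directions for which no counterexample exists.

**Key words.** variational sets, multivalued mappings, weak efficiency, higher-order necessary conditions, radial cones, envelope-like effect

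**AMS subject classifications.** 49J53, 90C29, 90C46

**1. Introduction.** A primal necessary optimality condition asserts that a local approximation of the data misses a cone of improving directions. Khanh and Tuan [9] obtained such conditions of every order for very large approximations, their variational sets, without regularity or convexity of the mappings. Their main theorem is [9, Theorem 3.3], and [9, Theorem 3.4] is its companion for the sets of the second type. A calculus of variational sets was later developed in [2], and global counterparts in [1].

The shortest earlier proof known to us is the one in [9]. It starts from a formula of Jiménez and Novo [7] for the interior tangent cone of a convex set and deduces a lemma on first-order difference quotients. The expansions of the objective and of the constraint are then each shifted, divided by a polynomial and rewritten as a first-order quotient, so that the lemma applies. We keep from [9] the argument by contradiction and the representation of the directions as elements of radial cones. The formula, the lemma on quotients and both rewritings can be dropped. In the cone order, every coefficient of an expansion is bounded by a multiple of the leading one, and it suffices to add up these bounds.

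The statement itself needs a correction. In [9] the directions are taken in the *boundaries* of certain radial cones, and the proof treats them as *elements* of these cones. The cones need not be closed, and parts (ii) and (iii) of [9, Theorem 3.3] and part (iii) of [9, Theorem 3.4] are false as written. The cause is the envelope-like effect discovered by Kawasaki [8]; see also [4, 5] and, for multivalued problems, [10]. Our Theorem 3.2 covers all directions in the cones, hence every case to which the proof in [9] applies. Theorem 3.3 settles the remaining directions, so that no valid case is given up. The sufficient conditions of [9] are not considered here.

Section 2 recalls the variational sets. Section 3 contains the short proof, followed by the determination of the exact range. In Section 4 we return to the original formulation, identify cases where it holds verbatim, and give the counterexamples.

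Throughout, $X,Y,Z$ are real normed spaces, and the cones $C\subseteq Y$ and $D\subseteq Z$ are closed and convex and have interior points. For a set $Q$, we write $\operatorname{int}Q$, $\operatorname{bd}Q$ and $d(\cdot,Q)$ for its interior, boundary and distance function, and
$$\operatorname{cone}Q=\{\alpha q\mid \alpha\ge0,\ q\in Q\},\qquad \operatorname{cone}_+Q=\{\alpha q\mid \alpha>0,\ q\in Q\}.$$
For $K=C$ or $K=D$ we put
$$a\le b\iff b-a\in K,\qquad a<b\iff b-a\in\operatorname{int}K.$$
These inequalities can be added, chained and multiplied by positive numbers. A sum or chain is strict if one of its members is, because $K+\operatorname{int}K\subseteq\operatorname{int}K$. Strict inequalities persist under small perturbations. For $a\le0$, the *radial cone* of $K$ at $-a$ is
$$K(a)=\operatorname{cone}(K+a).$$
It contains $K$, and $K(0)=K$.

**2. Variational sets.** Let $H$ be a multivalued mapping from $X$ to a normed space $E$, let $w_0\in H(x_0)$, and let $w_1,\dots,w_{m-1}\in E$, $m\ge1$. We state the definitions of [9] in sequential form.

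DEFINITION 2.1 [9]. *The variational set of type 1, $V^m(H,x_0,w_0,\dots,w_{m-1})$, consists of all $w\in E$ for which there are $x_n\to x_0$, $t_n\to0^+$ and $w_n'\to w$ with*
$$t_nw_1+\dots+t_n^{m-1}w_{m-1}+t_n^mw_n'\in H(x_n)-w_0 .$$
*The variational set of type 2, $W^m(H,x_0,w_0,\dots,w_{m-1})$, is obtained by putting $\operatorname{cone}_+(H(x_n)-w_0)$ on the right-hand side.*

*Remark 2.1.* For type 2, the left-hand side is divided by $t_n$ in [9]. This makes no difference, since the right-hand side is invariant under positive scaling. Taking $t_n^2$ as a new parameter shows that $V^2=V^1$ and $W^2=W^1$ when $w_1=0$.

**3. Main results.** Given $S\subseteq X$, $F:S\to2^Y$ and $G:S\to2^Z$, we study the problem
$$\text{(P)}\qquad \min F(x)\quad\text{s.t.}\quad x\in S,\ \ G(x)\cap-D\ne\emptyset .$$
Let $x_0$ be feasible and $y_0\in F(x_0)$. The pair $(x_0,y_0)$ is *locally weakly efficient* if, in some neighborhood of $x_0$, no feasible $x$ has a value $y\in F(x)$ with $y<y_0$.

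For $z_0\in G(x_0)\cap-D$, put $w_0=(y_0,z_0)$, and write the directions as $w_i=(u_i,v_i)\in Y\times Z$, $i\ge1$. From now on, $V^j$ and $W^j$ denote the variational sets of order $j$, at $(x_0,w_0,\dots,w_{j-1})$, of the mapping
$$H(x)=(F(x)+C)\times(G(x)+D),$$
which is empty outside $S$.

The following lemma is the familiar description of a radial cone (see, e.g., [4]), written as an inequality.

LEMMA 3.1. *Let $K=C$ or $K=D$, and let $a\le0$. If $w\in-K(a)$, then $w\le-\lambda a$ for all large $\lambda$. If $w\in-\operatorname{int}K(a)$, then $w<-\lambda a$ for all large $\lambda$.*

*Proof.* If $w=-\alpha(k+a)$ with $\alpha\ge0$ and $k\in K$, then $w\le-\alpha a\le-\lambda a$ for $\lambda\ge\alpha$. If $w$ is an interior point, then $w+c\in-K(a)$ for a small $c\in\operatorname{int}K$, and $w<w+c$. □

THEOREM 3.2. *Suppose that $(x_0,y_0)$ is locally weakly efficient for* (P), *$z_0\in G(x_0)\cap-D$ and $m\ge2$.*

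(i) *If $w_1\in-(C\times D(z_0))$ and $w_2,\dots,w_{m-1}\in-(C(u_1)\times D(z_0))$, then*
$$V^m\cap-\operatorname{int}\big(C(u_1)\times D(z_0)\big)=\emptyset. \tag{3.1}$$

(ii) *If $w_1\in-(C\times D)$ and $w_2,\dots,w_{m-1}\in-(C(u_1)\times D(v_1))$, then*
$$W^m\cap-\operatorname{int}\big(C(u_1)\times D(v_1)\big)=\emptyset. \tag{3.2}$$

*In particular ($m=2$, $w_1=0$), $V^1$ misses $-\operatorname{int}(C\times D(z_0))$ and $W^1$ misses $-\operatorname{int}(C\times D)$.*

*Proof.* (i) Suppose that $(y,z)$ lies in the intersection. Definition 2.1 gives $x_n\to x_0$, $t_n\to0^+$, $(h_n,k_n)\to(y,z)$, $y_n\in F(x_n)$ and $z_n\in G(x_n)$ with
$$\begin{aligned}y_n-y_0&\le t_nu_1+\dots+t_n^{m-1}u_{m-1}+t_n^mh_n,\\ z_n-z_0&\le t_nv_1+\dots+t_n^{m-1}v_{m-1}+t_n^mk_n.\end{aligned}\tag{3.3}$$
By Lemma 3.1, one $\lambda>0$ satisfies
$$u_2,\dots,u_{m-1}\le-\lambda u_1,\quad y<-\lambda u_1,\qquad v_1,\dots,v_{m-1}\le-\lambda z_0,\quad z<-\lambda z_0 .$$
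For large $n$ the strict inequalities also hold with $h_n,k_n$ in place of $y,z$. Substituting in (3.3), we get
$$\begin{aligned}y_n-y_0&<(t_n-\lambda t_n^2-\dots-\lambda t_n^m)\,u_1\le0,\\ z_n&<(1-\lambda t_n-\dots-\lambda t_n^m)\,z_0\le0,\end{aligned}\tag{3.4}$$
since both brackets are eventually positive. So $x_n$ is feasible and $y_n<y_0$, a contradiction.

(ii) Now (3.3) holds with its left-hand sides multiplied by some $r_n>0$. Choose $\lambda$ as above, with $v_1$ in place of $z_0$. The first estimate in (3.4) then applies to both rows and gives $y_n<y_0$ and $z_n<z_0\le0$, the same contradiction. □

This completes the short proof. To see how far the directions may leave the cones, we let the leading coefficients $u_1$ and $z_0$ in (3.4) vary with $n$. Put
$$N=-(C\times D),\qquad p(t)=tw_1+\dots+t^{m-1}w_{m-1}.$$
We exclude the case $C=Y$, in which no pair is locally weakly efficient.

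THEOREM 3.3. *Fix $C\ne Y$, $D$, $y_0\in Y$, $z_0\in-D$, $m\ge2$ and $w_1,\dots,w_{m-1}\in Y\times Z$. Call* (3.1) *or* (3.2) *valid for these data if it holds for every problem* (P) *and every $x_0$ such that $z_0\in G(x_0)$ and $(x_0,y_0)$ is locally weakly efficient.*

(i) *If $u_1\in-C$, then* (3.1) *is valid if and only if*
$$d\big((0,z_0)+p(t),N\big)=o(t^m)\quad\text{as }t\to0^+. \tag{3.5}$$

(ii) *If $w_1\in N$, then* (3.2) *is valid if and only if*
$$d\big(p(t),N\big)=o(t^m)\quad\text{as }t\to0^+. \tag{3.6}$$

*If* (3.5) *fails, there is a counterexample with $X=\mathbb R$, single-valued $F$ and $G$, and $w_i\in V^i$ for $1\le i<m$. The same holds for* (3.6), *with $W^i$ in place of $V^i$.*

*Proof. Sufficiency.* Suppose that $(y,z)$ lies in the intersection in (3.1), and take sequences as in (3.3). By (3.5),
$$(0,z_0)+p(t_n)=(t_na_n,b_n)+o(t_n^m)\quad\text{with } a_n\le0,\ b_n\le0 .$$
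This forces $a_n\to u_1$ and $b_n\to z_0$. Absorb the error term into $(h_n,k_n)$, which does not change its limit. By Lemma 3.1, choose $\lambda$ with $y<-\lambda u_1$ and $z<-\lambda z_0$. For large $n$ we have $h_n<-\lambda a_n$ and $k_n<-\lambda b_n$, so
$$\begin{aligned}y_n-y_0&\le t_na_n+t_n^mh_n<(t_n-\lambda t_n^m)\,a_n\le0,\\ z_n&\le b_n+t_n^mk_n<(1-\lambda t_n^m)\,b_n\le0 .\end{aligned}$$
This contradicts local weak efficiency.

In case (ii), (3.6) gives $p(t_n)=t_n(a_n,b_n)+o(t_n^m)$ with $(a_n,b_n)\in N$, and $(a_n,b_n)\to(u_1,v_1)$. Choose $\lambda$ with $y<-\lambda u_1$ and $z<-\lambda v_1$. The first of the two estimates then applies to both $r_n(y_n-y_0)$ and $r_n(z_n-z_0)$. Again $y_n<y_0$ and $z_n<z_0\le0$.

*Necessity.* Suppose that (3.5), respectively (3.6), fails. Then the distance in question exceeds $\varepsilon t_n^m$ for some $\varepsilon>0$ and a strictly decreasing sequence $t_n\to0^+$. Take $c\in\operatorname{int}(C\times D)$ with $\|c\|\le\varepsilon$, and put $q_n=p(t_n)-t_n^mc$. There are $\rho_n>0$ such that
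$$(0,z_0)+\rho_nq_n\notin N. \tag{3.7}$$
Indeed, in case (i) we take $\rho_n=1$. In case (ii) we have $d(q_n,N)>0$, and we take $\rho_n$ so large that $d(\rho_nq_n,N)=\rho_nd(q_n,N)>\|(0,z_0)\|$.

Let $X=\mathbb R$, $x_0=0$ and $S=\{0,t_1,t_2,\dots\}$, and define
$$F(0)\times G(0)=\{w_0\},\qquad F(t_n)\times G(t_n)=\{w_0+\rho_nq_n\}.$$
By (3.7), no feasible $t_n$ has an objective value $y\le y_0$. Since also $0\notin\operatorname{int}C$, the pair $(0,y_0)$ is locally weakly efficient.

In case (i) we have $q_n\in H(t_n)-w_0$. Definition 2.1 therefore gives $w_i\in V^i$ for $1\le i<m$, and $-c\in V^m$. In case (ii) we have $q_n\in\operatorname{cone}_+(H(t_n)-w_0)$, which gives $w_i\in W^i$ and $-c\in W^m$. The cone $C(u_1)\times D(z_0)$, respectively $C(u_1)\times D(v_1)$, contains $C\times D$ and so has $c$ as an interior point. Thus (3.1), respectively (3.2), fails. □

*Remark 3.1.* Condition (3.5) says that $0$ belongs to the $m$th-order adjacent set [3] of $N$ at $((0,z_0),w_1,\dots,w_{m-1})$. For $m=2$ this is a well-known condition for the curvature term in second-order multiplier rules to vanish [4, 5]. The sufficiency argument is related to the translation invariance of second-order tangent sets; see [5] and [6, Proposition 1].

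**4. Corollaries.** The first-order parts of [9, Theorems 3.3 and 3.4] are the last assertion of Theorem 3.2. For $m\ge2$, [9, Theorem 3.3] asserts (3.1) under the hypothesis
$$w_1\in V^1\cap-\operatorname{bd}(C\times D(z_0)),\qquad w_i\in V^i\cap-\operatorname{bd}(C(u_1)\times D(z_0))\quad(2\le i<m), \tag{4.1}$$
and [9, Theorem 3.4] asserts (3.2) under the hypothesis
$$w_1\in W^1\cap-\operatorname{bd}(C\times D),\qquad w_i\in W^i\cap-\operatorname{bd}(C(u_1)\times D(v_1))\quad(2\le i<m). \tag{4.2}$$

If $\operatorname{bd}Q$ is read as $Q\setminus\operatorname{int}Q$, which is how the proof in [9] uses it, both theorems are contained in Theorem 3.2. With the topological boundary, as defined in [9], we have the following.

COROLLARY 4.1. *Suppose that $(x_0,y_0)$ is locally weakly efficient for* (P), *$z_0\in G(x_0)\cap-D$ and $m\ge2$.*

(i) *If $D(z_0)$ is closed, and either $m=2$ or $C(u_1)$ is closed, then* (4.1) *implies* (3.1).

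(ii) *If $m=2$, or if $C(u_1)$ and $D(v_1)$ are closed, then* (4.2) *implies* (3.2).

*In particular, both implications hold for every $m$ when $C$ and $D$ are polyhedral.*

*Proof.* A closed set contains its boundary, so Theorem 3.2 applies. Suppose that $K$ is given by finitely many inequalities $\varphi_j\ge0$, with $\varphi_j$ linear and continuous, and let $a\in-K$. Then $K(a)$ is given by those inequalities for which $\varphi_j(a)=0$, because any $w$ satisfying them has $w-\lambda a\in K$ for large $\lambda$. Hence $K(a)$ is closed. □

For general cones, (4.1) implies $u_1\in-C$ and (4.2) implies $w_1\in N$. So Theorem 3.3 decides every choice of directions admitted in [9]: it either proves the asserted conclusion for all problems, or produces a problem that satisfies all the hypotheses of [9] and violates it.

The second alternative occurs even with polynomial data. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, and let
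$$L=\{(\alpha,\beta,\gamma)\mid \alpha\ge0,\ \gamma\ge0,\ \alpha\gamma\ge\beta^2\}$$
be the cone of positive semidefinite $2\times2$ matrices. If $\gamma>0$, then $(\alpha+\lambda,\beta,\gamma)\in L$ for large $\lambda$. Hence $\{\gamma>0\}\subseteq L(-e_1)\subseteq\{\gamma\ge0\}$, and
$$\operatorname{int}L(-e_1)=\{\gamma>0\},\qquad \operatorname{bd}L(-e_1)=\{\gamma=0\}.$$
The boundary point $e_2$ does not belong to $L(-e_1)$.

EXAMPLE 4.1. Let $X=S=Y=\mathbb R$, $C=\mathbb R_+$, $Z=\mathbb R^3$, $D=L$, and
$$F(x)=\{-x^2\},\qquad G(x)=\{-(1,x,x^2/2)\}.$$
The only feasible point is $x_0=0$, so $(x_0,y_0)=(0,0)$ is locally weakly efficient, and $z_0=-e_1$. We have
$$F(t)\times G(t)=\{w_0+t\,(0,-e_2)+t^2(-1,-e_3/2)\}.$$
Thus $w_1=(0,-e_2)$ satisfies (4.1) with $m=2$, while
$$(-1,-e_3/2)\in V^2\cap-\operatorname{int}\big(C(0)\times D(z_0)\big).$$
This disproves [9, Theorem 3.3(ii)] as written.

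EXAMPLE 4.2. Let $X=S=Z=D=\mathbb R$ and $G(x)\equiv\{0\}$, so that every point is feasible. Let $Y=\mathbb R^3$, $C=L$ and
$$F(x)=\{-(x,x^2,x^3/2)\}.$$
The set $F(x)$ meets $-L$ only for $x=0$, so $(x_0,y_0)=(0,0)$ is locally weakly efficient. The directions $w_1=(-e_1,0)$ and $w_2=(-e_2,0)$ satisfy both (4.1) and (4.2) with $m=3$. However, $(-e_3/2,0)$ belongs to $V^3\subseteq W^3$ and to $-\operatorname{int}(L(-e_1)\times\mathbb R)$. This disproves [9, Theorems 3.3(iii) and 3.4(iii)] as written.

## REFERENCES

[1] N. L. H. Anh and P. Q. Khanh, *Higher-order optimality conditions in set-valued optimization using radial sets and radial derivatives*, J. Global Optim., 56 (2013), pp. 519–536.

[2] N. L. H. Anh, P. Q. Khanh, and L. T. Tung, *Variational sets: calculus and applications to nonsmooth vector optimization*, Nonlinear Anal., 74 (2011), pp. 2358–2379.

[3] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

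[4] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[5] R. Cominetti, *Metric regularity, tangent sets, and second-order optimality conditions*, Appl. Math. Optim., 21 (1990), pp. 265–287.

[6] H. Gfrerer, J. J. Ye, and J. Zhou, *Second-order optimality conditions for non-convex set-constrained optimization problems*, arXiv:1911.04076.

[7] B. Jiménez and V. Novo, *Second-order necessary conditions in set constrained differentiable vector optimization*, Math. Meth. Oper. Res., 58 (2003), pp. 299–317.

[8] H. Kawasaki, *An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems*, Math. Programming, 41 (1988), pp. 73–96.

[9] P. Q. Khanh and N. D. Tuan, *Variational sets of multivalued mappings and a unified study of optimality conditions*, manuscript; journal version in J. Optim. Theory Appl., 139 (2008). All theorem numbers and comments above refer to the manuscript.

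[10] P. Q. Khanh and N. M. Tung, *Second-order optimality conditions with the envelope-like effect for set-valued optimization*, J. Optim. Theory Appl., 167 (2015), pp. 68–90.
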